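# Every Non-Trivial PSPACE Problem is Polynomial-Time Equivalent to Model-Checking a Fixed ∃\*∀\* Hyperproperty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beutner and Finkbeiner gave translations in both directions between conformant planning and model-checking of $\exists^*\forall^*$ HyperLTL formulas with reachability bodies. We determine which decision problems admit a two-way translation to a single, fixed formula. Every non-trivial problem in PSPACE is polynomial-time many-one equivalent to model-checking a fixed $\exists\exists\exists\forall$ reachability formula on explicit-state systems. More generally, a non-trivial problem is equivalent to model-checking a formula with $k\ge1$ quantifier alternations if and only if it lies in $(k-1)$-EXPSPACE. No promise on the input system is needed. For systems given by circuits, the characterization holds one exponential higher, for PSPACE-hard problems and Turing reductions. In particular, $\exists^*\forall^*$ hyperproperties have no P versus NP-hard dichotomy unless P = NP. Already the prefix $\exists\forall$ yields infinitely many inequivalent problems under logspace reductions.

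## 1 Introduction

This paper characterizes, up to polynomial-time equivalence, the model-checking problems of fixed HyperLTL formulas with any given positive number of quantifier alternations.

**Conformant Planning and Hyperproperties.** HyperLTL [6] extends LTL with quantifiers over the executions of a system. Beutner and Finkbeiner [1] observed that a witness for an $\exists^*\forall^*$ reachability formula is a conformant plan, i.e., an action sequence that succeeds under all non-deterministic outcomes. Conversely, they expressed the existence of a conformant plan by an $\exists\forall$ formula. They propose to transfer algorithms along this correspondence, and they note that a converse encoding for multi-agent planning appears difficult.

**The Cost of a Fixed Formula.** Two questions follow. Which other problems have a two-way correspondence with a hyperproperty? And does a given $\exists^*\forall^*$ formula need the full power of conformant planning? For the second question one might hope for a dichotomy, under which every formula is either easy to check or as hard as conformant planning. The known completeness results [9] answer neither question, since they concern only the hardest formulas of a fragment.

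**PSPACE Problems as Hyperproperties.** We prove that every non-trivial problem in PSPACE is polynomial-time many-one equivalent to explicit-state model-checking of one $\exists\exists\exists\forall$ formula with a reachability body (Theorem 4). With $k\ge1$ alternations and general bodies, we obtain exactly the non-trivial problems in $(k-1)$-EXPSPACE (Theorem 7). Some fixed formula is thus equivalent to graph isomorphism, another to factoring, and another to contingent planning.

**Why Hardness Proofs Do Not Suffice.** The difficult direction is the reduction *from* model-checking. In a standard hardness proof, a trace spells out the computation of a machine. An arbitrary input system may offer only some of these traces. Model-checking then also asks whether an arbitrary automaton accepts the computation, which can be much harder than the original problem. The formula could demand that all traces be present, but that test is itself PSPACE-hard.

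We therefore store the computation in the *relative timing* of two traces. A system can produce all timings as soon as it has suitable delay cycles, a property that we call *elasticity* and that graph reachability decides. With two alternations, the formula can state elasticity. With one alternation, we arrange that every witness certifies elasticity, unless the system is so large that exhaustive search takes polynomial time.

Longer proofs are sketched in the main text and given in full in the appendix.

## 2 Related Work

**Hyperproperty Model-Checking.** For a fixed formula with $k\ge1$ alternations, model-checking lies in $(k-1)$-EXPSPACE, and this bound is tight for the fragment [9]. Bonakdarpour and Finkbeiner [4] study tree-shaped and acyclic systems. Recent work treats second-order [8] and context-free [15] extensions. These results bound the complexity of fragments. To our knowledge, the set of complexities attained by individual formulas has not been determined before.

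**Hyperproperties and Planning.** The closest work is [1]. An earlier encoding into multi-agent planning [2] handles all prefixes, but it is incomplete and goes in one direction. Both encodings preserve the structure of plans. Our equivalences are complexity-theoretic, and our formulas are built for this purpose.

**Non-Dichotomy Theorems.** Feder and Vardi [7] showed that certain logics contain every NP problem up to polynomial-time equivalence, which excludes a dichotomy by Ladner's theorem [16]. Bodirsky and Grohe [3] proved such results for infinite-domain constraint satisfaction.

**Borrowed Techniques.** We check computations column by column as in [17], and measure large distances by the nested counters of [20, 21]. We force sets of traces by $\forall\exists$ closure conditions as in [10], and pass to circuits as in [18]. The new ingredients are elasticity and its certification by a witness.

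## 3 Preliminaries

### 3.1 Transition Systems and HyperLTL

As in [1], a transition system is a tuple $\mathcal T=(L,l_{\mathit{init}},\mathbb D,\kappa,\ell)$. It has finite sets $L$ of locations and $\mathbb D\neq\emptyset$ of directions, a transition function $\kappa:L\times\mathbb D\to L$, and a labeling $\ell:L\to2^{AP}$. Throughout, $m=|L|$.

A HyperLTL formula consists of quantifiers over the infinite paths of $\mathcal T$, followed by an LTL body. Its *alternations* are the changes of quantifier type. We write $\mathrm{MC}(\varphi)=\{\mathcal T\mid\mathcal T\models\varphi\}$.

All our bodies implicitly begin with a next operator. Accordingly, a *trace* is the label sequence of a path after its initial location, with positions numbered from $0$.

We describe bodies in first-order logic over $(\mathbb N,<)$, which translates effectively into LTL [11]. A body is a *reachability body* if every satisfying tuple of traces has a finite prefix all of whose extensions satisfy it. Equivalently, it is recognized by a DFA with an accepting sink [14], as required in [1]. Reachability bodies are closed under $\land$ and $\lor$.

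### 3.2 Reductions

A problem $U\subseteq\{0,1\}^*$ is *non-trivial* if it has both yes- and no-instances. Let $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. The class $j$-EXPSPACE allows space $\exp_j(\mathrm{poly}(n))$, so $0$-EXPSPACE is PSPACE.

The class $\mathrm{FL}^{\mathrm{NL}}$ contains the functions computable in logarithmic space with an oracle for graph reachability. It is closed under composition. Its functions are computable in polynomial time, and also in space $O(\log^2 n)$.

### 3.3 Machines

A *table word* is a word $z={\triangleright}w$ with $w\in\{0,1,\#\}^+$. We put
$$N=N_0=|z|,\qquad N_{j+1}=N_j\,2^{N_j}.$$
Our machines have one tape. It initially holds $z$, with the last letter tagged, followed by blanks. Let $\mathcal K_k$ be the class of languages of words $w$ decided by a deterministic machine that never leaves the first $N_{k-1}$ tape positions.

We write configurations over an alphabet $\Lambda=\{0,\dots,c\}$, where $c\ge3$ depends on the machine. The letter under the head records the state and the next transition. Halting configurations repeat forever.

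Suppose a possibly non-deterministic machine stays within $s\ge|z|$ tape positions. As usual, there is a local rule $\delta\subseteq\Lambda^4$ such that $X\in\Lambda^\omega$ lists the length-$s$ configurations of a run if and only if it begins with an initial configuration and
$$(X(a-1),X(a),X(a+1),X(a+s))\in\delta\quad\text{for all }a.$$
Here $X(-1)$ is a blank. The same criterion applies to finite prefixes of length at least $s$.

Let $\mathit{step}(a,b)$ be the following first-order condition on $X$ and the word $A=z^\omega$:

- $(X(a-1),X(a),X(a+1),X(b))\in\delta$;
- if $a=0$, then $X[0,b)$ is an initial configuration for the prefix of $A$ before its second $\triangleright$.

Then $X$ lists a run on $z$ if and only if $\mathit{step}(a,a+s)$ holds for all $a$.

## 4 Tables and Elastic Systems

We read labels, through a fixed surjection, as letters of
$$\{\mathsf{tab},\mathsf{work}\}\times\Delta\times\Delta\times\Lambda,\qquad\Delta=\{\triangleright,0,1,\#\}.$$
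A trace is a *table trace* or a *work trace* according to its first letter. Its two $\Delta$-tracks $(A,B)$ form its *content*. Its *marks* are the positions at which the $\Lambda$-track is non-zero.

### 4.1 Tables

Let $\sigma$ delete the first letter of an infinite word.

**Definition 1.** The *orbit* of a table word $z$ is
$$\mathit{Orb}(z)=\{(z^\omega,\sigma^i(z^\omega))\mid0\le i<|z|\}.$$
A table trace is *proper* if its $A$-track contains $\triangleright$ at least twice. A system is *closed* if the contents of its proper table traces form a possibly empty union of orbits. It is *well-formed with word $z$* if the contents of all its table traces are exactly $\mathit{Orb}(z)$.

An orbit stores an input and also measures distance. The pairs of consecutive occurrences of $\triangleright$ on its $B$-tracks are exactly the pairs $(a,a+N)$.

The body $\mathit{pred}(\pi,\pi')$ states the following. If $\pi$ is a proper table trace with content $(A,B)$, and the second $\triangleright$ of $A$ is at position $N$, then:

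- **(P1)** $N\ge2$, $A(0)=\triangleright$, the track $B$ contains $\triangleright$ before position $N$, and $B=A$ if $B(0)=\triangleright$;
- **(P2)** $\pi'$ is a table trace with a content $(A,B')$ such that $\sigma B'=B$.

The body $\mathit{diff}(\pi,\pi')$ states that $\pi$ and $\pi'$ are table traces with different $A$-tracks. Both $\neg\mathit{pred}$ and $\mathit{diff}$ are reachability bodies.

**Lemma 1.**

(a) A system is closed if and only if it satisfies $\forall\pi.\exists\pi'.\,\mathit{pred}(\pi,\pi')$.

(b) In $\mathrm{FL}^{\mathrm{NL}}$, one can decide whether a system is closed and, if so, list the words whose orbits occur. These words have length at most $m$.

*Proof sketch.* Repeated use of (P2) returns to the content $(A,A)$ after exactly $N$ steps, which forces periodicity. In a closed system, the location reached after one period therefore determines the word. Appendix A contains the full proof. ∎

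### 4.2 Elasticity

**Definition 2.** Marks $g_0<g_1<\cdots$ are *$N$-aligned* if $g_j\equiv j\pmod N$ for all $j$. A system is *$N$-elastic* if there is a $d\ge1$ with the following property. For every infinite sequence $I_0<I_1<\cdots$ of disjoint intervals with at least $d$ positions each, some work trace has $N$-aligned marks $g_0<g_1<\cdots$ with $g_j\in I_j$ for all $j$.

In a well-formed system, an initial segment of the marks of a trace is $N$-aligned if and only if every table trace passes the test
$$B(g_0)=B(0)\quad\text{and}\quad B(g_{j+1})=B(g_j+1)\tag{Al}$$
on that segment. For the "if" direction, choose the orbit element that has $\triangleright$ on the right-hand side of the equation in question.

The *sampled content* of a table trace is given by $\tilde A(j)=A(g_j)$ and $\tilde B(j)=B(g_j)$. If the marks are aligned, the sampled content equals the content, however far apart the marks lie.

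Let $p$ be a trace with marks $g_0<g_1<\cdots$. Its *$j$-th cell* is the interval $[g_j,g_{j+1})$. A second trace $q$ defines the sequence
$$X_{p,q}(j)=\min\{c,\ \text{number of marks of }q\text{ in cell }j\}.$$
We call $p$ *full* if it has infinitely many marks and every $X\in\Lambda^\omega$ equals $X_{p,q}$ for some trace $q$ of the system.

**Lemma 2.**

(a) A system is $N$-elastic if and only if it has a work trace whose first $mN+1$ marks exist, are $N$-aligned, and are each immediately preceded by at least $mN+1$ unmarked positions. For $N\le m$, this is decidable in NL.

(b) A system that is $N$-elastic with constant $d$ has a full, $N$-aligned work trace whose cells have at least $d$ positions each.

*Proof sketch.* Each long gap contains an unmarked cycle whose length is divisible by $N$. Repeating these cycles moves the marks without disturbing their alignment. Appendix A contains the full proof. ∎

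### 4.3 Representing a Language

For a table word $z$, let $\mathcal T_z$ consist of:

- an initial location;
- table locations $(a,b)\in\mathbb Z_N^2$ with content letters $(z(a),z(b))$, which increment both coordinates in each step;
- two fully connected work locations with self-loops, exactly one of them marked.

The initial location leads to all locations $(0,b)$ and to both work locations. This system is well-formed with word $z$, and it is $N$-elastic with $d=N$.

**Definition 3.** A formula $\varphi$ *represents* $K\subseteq\{0,1,\#\}^+$ if:

1. $\mathcal T_{\triangleright w}\models\varphi$ if and only if $w\in K$; and
2. an $\mathrm{FL}^{\mathrm{NL}}$ algorithm, given any system $\mathcal T$, either decides whether $\mathcal T\models\varphi$, or outputs a word $w$ with $|w|<m$ such that $\mathcal T\models\varphi$ if and only if $w\in K$.

## 5 PSPACE Problems as ∃\*∀\* Hyperproperties

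Fix $K\in\mathcal K_1$ and a machine $M$ for it. We modify $M$ so that it first runs through all values of a $2N$-bit counter, kept on two extra tracks. It enters a special state $\mathit{tick}$ for one step whenever the lower $N$ bits overflow. Before it accepts, $M$ thus ticks $2^N$ times, and each tick is preceded by at least $2^N$ configurations without a tick.

**Definition 4.** Let $g_0<g_1<\cdots$ be the marks of $\pi_1$, let $X=X_{\pi_1,\pi_2}$, and let $(\tilde A,\tilde B)$ be the content of $\pi$ sampled at these marks. The body $\mathit{run}(\pi_1,\pi_2,\pi_3,\pi)$ states:

- **(R1)** There is a least $h$ such that cell $h$ exists and $X(h)$ carries an accepting state. The word $\tilde A[0,h]$ contains $\triangleright$ at least twice.
- **(R2)** The marks of $\pi_1$ before $g_{h+1}$ pass the test (Al) on $\pi$, and so do the marks of $\pi_3$ before $g_{h+1}$.
- **(R3)** If $a<b\le h$ are consecutive occurrences of $\triangleright$ in $\tilde B$, then $\mathit{step}(a,b)$ holds on $\tilde A$ and $X$.
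- **(R4)** $\pi_3$ is a work trace. Before $g_{h+1}$, it has exactly one mark in each cell $j$ for which $X(j)$ carries the state $\mathit{tick}$, and no other marks.

Define
$$
\begin{aligned}
\varphi_K:=\exists\pi_1.\exists\pi_2.\exists\pi_3.\forall\pi.\ \ &\big(\mathsf{tab}(\pi_1)\land(\neg\mathit{pred}(\pi_1,\pi)\lor\mathit{diff}(\pi_1,\pi_2))\big)\\
\lor\ &\big(\mathsf{work}(\pi_1)\land(\mathsf{work}(\pi)\lor\mathit{run}(\pi_1,\pi_2,\pi_3,\pi))\big).
\end{aligned}
$$

The first line detects a defective table. In the second line, $\pi_1$ divides time into cells and $\pi_2$ writes a computation into them. The trace $\pi_3$ must wait from one tick to the next, which certifies that the system allows long delays.

Conditions (R1)–(R4) are first-order. They require $h$ to exist and depend only on positions up to $g_{h+1}$. Hence $\varphi_K$ has a reachability body.

**Proposition 3 (Soundness and Completeness).** Let $\mathcal T$ be well-formed with word $z={\triangleright}w$.

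(a) If $\mathcal T\models\varphi_K$, then $w\in K$. If in addition $2^N>mN$, then $\mathcal T$ is $N$-elastic.

(b) If $w\in K$ and $\mathcal T$ is $N$-elastic, then $\mathcal T\models\varphi_K$.

Moreover, $\varphi_K$ represents $K$.

*Proof sketch.* The table traces together check all columns of the computation. The trace $\pi_3$ has $2^N$ aligned marks with gaps of length at least $2^N$, so Lemma 2 applies when $2^N>mN$. Otherwise $N=O(\log m)$, and the formula can be evaluated directly in NL. Appendix B contains the full proof. ∎

**Theorem 4.** For every non-trivial $U\in\mathrm{PSPACE}$ there is an $\exists\exists\exists\forall$ formula $\varphi$ with a reachability body such that $U$ many-one reduces to $\mathrm{MC}(\varphi)$ in logarithmic space, and $\mathrm{MC}(\varphi)$ many-one reduces to $U$ in $\mathrm{FL}^{\mathrm{NL}}$.

*Proof.* Let $U$ be decidable in space $r(n)$, for a polynomial with $r(n)>n$. Then
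$$K=\{x\,\#^{r(|x|)}\mid x\in U\}$$
belongs to $\mathcal K_1$. Take $\varphi=\varphi_K$. The first reduction maps $x$ to $\mathcal T_z$ with $z={\triangleright}x\#^{r(|x|)}$.

The second reduction runs the algorithm of Definition 3. If it returns a word $x\#^{r(|x|)}$ with $x\in\{0,1\}^*$, we output $x$. In all other cases the answer is known, and we output a fixed yes- or no-instance of $U$. ∎

## 6 Beyond One Alternation

Fix $k\ge2$ and $K\in\mathcal K_k$. We first describe $K$ using unrestricted quantification over sequences, and then replace sequences by traces.

**Measuring Large Distances.** An *orbit formula* is a prenex formula with a first-order matrix. Its last quantifier ranges over the pairs $(A,B)\in\mathit{Orb}(z)$, and its other prefix quantifiers range over $\Lambda^\omega$.

**Lemma 5.** Let $j\ge0$, and let $\psi(a,b)$ be a first-order formula over $A$ and some sequence variables. There is an orbit formula $\mathit{All}_j[\psi]$, independent of $z$, that holds if and only if $\psi(a,a+N_j)$ holds for all $a$. It has $j+1$ alternating quantifiers, the first of which is universal.

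This is the classical nested-counter construction [20, 21]. Appendix C gives the proof.

Take a machine for the complement of $K$. Then $w\in K$ if and only if
$$\forall X.\ \neg\big(X\text{ contains an accepting state}\ \land\ \mathit{All}_{k-1}[\mathit{step}]\big).\tag{1}$$
In prenex form, (1) has $k+1$ alternating quantifiers and begins with $\forall$.

We translate (1) into a HyperLTL formula $\Theta(p)$ with a free trace variable $p$. Each sequence variable becomes a trace variable $q$, read as $X_{p,q}$. The last quantifier is relativized to table traces, whose contents are sampled at the marks of $p$. First-order variables range over the marks of $p$. The shape of the prefix does not change.

**Definition 5.** Let $\mathit{grid}(p)$ be the universal formula stating that $p$ is a work trace with infinitely many marks and passes (Al) on every table trace. For $X\in\Lambda^\omega$, let $X+1$ be its successor in base $c+1$, with the least significant digit first. The successor of $c^\omega$ is $0^\omega$. The formula $\varphi_K$ is the conjunction of:

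- **(C1)** $\forall\pi.\exists\pi'.\,\mathit{pred}$, and $\forall\pi.\forall\pi'.\,\neg\mathit{diff}$, and some table trace is proper.
- **(C2)** Some $p$ satisfies $\mathit{grid}(p)$.
- **(C3)** For every $p$ with infinitely many marks there is a $p'$ with $\mathit{grid}(p')$ such that $p$ has at least two marks strictly before the first mark of $p'$, and at least two strictly between any consecutive marks of $p'$.
- **(C4)** $\forall p.\ \big(\mathit{grid}(p)\land(\forall q.\exists q'.\,X_{p,q'}=X_{p,q}+1)\big)\to\Theta(p)$.

Conditions (C1)–(C3) fit the prefix $\forall^*\exists^*\forall^*$. The negated premise of (C4) fits $\exists^*\forall^*$, so its quantifiers merge into the second and third blocks of $\Theta$. As $k\ge2$, the conjunction has a prenex form with $k$ alternations.

**Proposition 6 (Soundness and Completeness).** A system satisfies $\varphi_K$ if and only if it is well-formed with some word $z={\triangleright}w$, is $|z|$-elastic, and $w\in K$. Hence $\varphi_K$ represents $K$.

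*Proof sketch.* Condition (C1) expresses well-formedness, and (C2) and (C3) express elasticity. The premise of (C4) says that $p$ is an aligned, full work trace. For such a trace, $\Theta(p)$ is equivalent to (1). Appendix C contains the full proof. ∎

**Theorem 7.** Let $k\ge1$, and let $U$ be non-trivial. The following are equivalent:

1. $U\in(k-1)$-EXPSPACE.
2. $U$ is polynomial-time many-one equivalent to $\mathrm{MC}(\varphi)$ for some HyperLTL formula $\varphi$ with $k$ alternations.

*Proof.* Item 2 implies item 1 by the upper bound of [9] stated in Section 2.

Conversely, let $U$ be decidable in space $\exp_{k-1}(r(n))$, for a polynomial with $r(n)>n$. Since $N_{k-1}\ge\exp_{k-1}(N)$, the language $\{x\#^{r(|x|)}\mid x\in U\}$ belongs to $\mathcal K_k$. By Proposition 3 or 6, a formula with $k$ alternations represents it. The two reductions are those of Theorem 4. ∎

**Corollary 8.** Consider $\exists\exists\exists\forall$ formulas $\varphi$ with reachability bodies.

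(a) If $\mathrm P\ne\mathrm{NP}$, some $\mathrm{MC}(\varphi)$ is in NP but is neither in P nor NP-hard.

(b) It is undecidable whether $\mathrm{MC}(\varphi)\in\mathrm{NL}$. If $\mathrm P\ne\mathrm{PSPACE}$, it is also undecidable whether $\mathrm{MC}(\varphi)\in\mathrm P$.

*Proof.* For (a), apply Theorem 4 to Ladner's NP-intermediate problem [16].

For (b), let $H$ be a Turing machine. Let $U_H$ contain the empty word and all true quantified Boolean formulas $x$ such that $H$ halts on empty input within $|x|$ steps. This problem is PSPACE-complete if $H$ halts, and it is a singleton otherwise. The formula of Theorem 4 is computable from $H$, and $\mathrm{NL}\ne\mathrm{PSPACE}$. ∎

## 7 Symbolic Systems and Planning

### 7.1 Symbolic Systems

In a *symbolic system*, locations and directions are bit strings, and $\kappa$ and $\ell$ are given by circuits. Let $\mathrm{SMC}(\varphi)$ be the corresponding model-checking problem.

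**Theorem 9.** Let $k\ge1$, and let $U$ be PSPACE-hard. Then $U\in k$-EXPSPACE if and only if $U$ is polynomial-time Turing equivalent to $\mathrm{SMC}(\varphi)$ for some $\varphi$ with $k$ alternations. For $k=1$, an $\exists\exists\exists\forall$ formula with a reachability body suffices.

*Proof.* Unfolding the circuits costs one exponential, so $\mathrm{SMC}(\varphi)\in k$-EXPSPACE.

Conversely, let $U$ be decidable in space $\exp_k(r(n))$, for a polynomial with $r(n)>n$. Then
$$K=\{x\,\#^{2^{r(|x|)}}\mid x\in U\}$$
belongs to $\mathcal K_k$. Let $\varphi$ represent $K$. For $z={\triangleright}x\#^{2^{r(|x|)}}$, the system $\mathcal T_z$ has circuits computable from $x$ in polynomial time, since it only increments two binary counters. Thus $U$ reduces to $\mathrm{SMC}(\varphi)$.

Given a symbolic system, run the algorithm of Definition 3 on its unfolding, recomputing bits when needed. This takes polynomial space. As in Theorem 4, it yields either the answer or an equivalent instance $x$ of $U$, and here $|x|\le\log_2m$. Since $U$ is PSPACE-hard, polynomially many queries to $U$ compute this result. One more query decides $x$. ∎

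### 7.2 Planning Problems as Hyperproperties

Theorems 7 and 9 give two-way translations for the standard forms of propositional planning. The table lists the numbers of alternations that suffice.

| Plan existence | Complete for | Explicit systems | Symbolic systems |
|---|---|---|---|
| Fully observable, non-deterministic | EXPTIME [19] | 2 | 1 |
| Conformant | EXPSPACE [12] | 2 | 1 |
| Contingent, partially observable | 2-EXPTIME [19] | 3 | 2 |

The multi-agent model discussed in [1] is the QDec-POMDP [5]. For an explicit QDec-POMDP with a horizon given in unary, plan existence is in NEXP, since one can guess the policy trees and check all executions. By Theorem 7, this bounded-horizon problem is equivalent to model-checking a fixed formula with two alternations.

## 8 The Prefix ∃∀

The formula for conformant planning in [1] has only two quantifiers. We do not know whether Theorem 4 holds for this prefix, but a finite classification under logspace reductions is already impossible.

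**Theorem 10.** For every $j\ge1$ there is an $\exists\forall$ formula $\varphi$ with a reachability body such that $\mathrm{MC}(\varphi)$ is complete for $\mathrm{NSPACE}(\log^jn)$ under logspace reductions.

*Proof sketch.* The witness spells out a computation directly. The system may restrict this trace, but the restriction can be checked within the space of the simulated machine. Appendix D contains the full proof. ∎

By the non-deterministic space hierarchy theorem, these problems are pairwise inequivalent under logspace reductions.

## 9 Conclusion and Future Work

Among non-trivial problems and up to polynomial-time equivalence, fixed HyperLTL formulas with $k\ge1$ alternations realize exactly $(k-1)$-EXPSPACE on explicit-state systems. The $\exists^*\forall^*$ reachability fragment therefore contains every polynomial-time degree up to PSPACE. Unless complexity classes collapse, a dichotomy for it requires further restrictions on formulas or systems. It remains open whether the prefixes $\exists\forall$ and $\exists\exists\forall$ realize all of these degrees.

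## A Proofs for Section 4

**Proof of Lemma 1.** (a) A closed system satisfies (P1), and the preceding rotation in the orbit provides the witness for (P2).

Conversely, assume the formula holds, and let $(A,B_0)$ be the content of a proper table trace. By (P2), there are contents $(A,B_1),(A,B_2),\dots$ of table traces with $\sigma B_{i+1}=B_i$. The first $N$ letters of $B_N$ are $B_N(0),\dots,B_1(0)$, and by (P1) one of them is $\triangleright$. Let $i\ge1$ be least with $B_i(0)=\triangleright$. Then $B_i=A$ by (P1). So $B_0=\sigma^iA$, and $(A,A)$ is a content.

Now apply this argument to $B_0=A$. It gives $A=\sigma^iA$. By the minimality of $i$, the second $\triangleright$ of $B_i=A$ is at position $i$, so $i=N$. Hence $A=z^\omega$ for a table word $z$ of length $N$, and $B_1,\dots,B_N$ are all its shifts. The contents with first track $A$ are therefore exactly $\mathit{Orb}(z)$.

(b) Suppose a closed system had a proper table trace with $N>m$. Some location repeats among positions $1,\dots,N$ of a path for this trace. The repetition does not involve position $N$, which is the only one of these that carries $\triangleright$ on the $A$-track. Traversing the resulting cycle twice lengthens the first period of $A$ but not the second. This gives a proper table trace outside every orbit, a contradiction.

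The algorithm has four steps.

1. Reject if some proper table trace has $N>m$.
2. Reject if the content of some proper table trace lies in no orbit. A content lies in an orbit exactly if $N\ge2$, $A(0)=\triangleright$, the first $\triangleright$ of $B$ is at some position $j<N$, and for all $t$ we have $A(t)=A(t+N)$ and $B(t)=A(t+N-j)$.
3. Consider each pair $(N,l)$ such that the path of some table trace has its second $\triangleright$ on the $A$-track at position $N$, in location $l$. Starting in $l$ and always taking the first direction, output $N$ letters of the $A$-track.
4. Accept if, for every listed word $z$, every element of $\mathit{Orb}(z)$ is the content of a table trace.

A violation in step 1 or 2 is witnessed by a finite path and verified with counters of size $O(m)$, so these tests are in NL. Once they are passed, every continuation from $l$ in step 3 repeats the first period. Step 3 therefore lists exactly the words that occur. Each test in step 4 asks for a reachable cycle in a product of the system with $\mathbb Z_N$. ∎

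**Proof of Lemma 2.** (a) In an elastic system, we obtain the required trace by choosing intervals far from each other and from $0$.

Conversely, fix a path for such a trace. The *phase* of a position $t$ is the pair of its location and $t\bmod N$. There are at most $mN$ phases, so two of the first $mN+1$ marks, say $g_i<g_{i'}$, have the same phase. Alignment gives $i\equiv i'\pmod N$. Repeating the segment $(g_i,g_{i'}]$ forever thus yields an aligned work trace with infinitely many marks. Let $d$ bound $g_0+1$ and all distances between consecutive marks of this trace.

Each mark is immediately preceded by $mN+1$ unmarked positions, two of which have the same phase. They delimit an unmarked cycle whose length is divisible by $N$ and at most $d$. Inserting a copy of the cycle delays this mark and all later marks by that length. It preserves alignment and the first letter of the trace.

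Given intervals $I_0<I_1<\cdots$, we treat the marks in order. Once the earlier marks have been placed, mark $j$ lies before $\min I_j+d$. We insert copies of its cycle as long as it lies before $\min I_j$. Afterwards it lies in $[\min I_j,\min I_j+d)\subseteq I_j$. These insertions do not change the path up to mark $j-1$, so the process converges to the required path.

For $N\le m$, the criterion is checked in NL by guessing a path and maintaining counters of polynomial range.

(b) We first record a consequence of König's lemma. It applies because the system is finitely branching and each $X_{p,q}(j)$ depends on a fixed finite prefix of $q$.

> $(\ast)$ A trace $p$ with infinitely many marks is full if every finite word over $\Lambda$ is a prefix of some $X_{p,q}$.

Apply elasticity to the intervals of length $d$ that start at the positions $j(c+1)d$. The resulting trace $p$ has cells with more than $cd$ positions each. Given a finite word $Y$ over $\Lambda$, choose $Y(j)$ disjoint intervals of length $d$ in cell $j$, for each $j<|Y|$. Add infinitely many intervals after these cells. Elasticity gives a trace $q$ such that $X_{p,q}$ begins with $Y$. By $(\ast)$, $p$ is full. ∎

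## B Proofs for Section 5

**Proof of Proposition 3.** (a) In a well-formed system, $\mathit{diff}$ never holds, and every table trace has a witness for $\mathit{pred}$. So a witness $\pi_1$ for $\varphi_K$ is a work trace, and $\mathit{run}$ holds for every table trace $\pi$.

The index $h$ depends only on $\pi_1$ and $\pi_2$. By (R2), the marks of $\pi_1$ and of $\pi_3$ before $g_{h+1}$ are $N$-aligned. Sampled contents therefore agree with contents on $[0,h]$, and (R1) gives $h\ge N$.

Every pair $(a,a+N)$ consists of consecutive occurrences of $\triangleright$ on some $B$-track. By (R3), $\mathit{step}(a,a+N)$ holds whenever $a+N\le h$. Thus $X[0,h]$ is a prefix of the listing of the run of $M$ on $z$. It contains an accepting state, so $w\in K$.

This prefix contains $2^N$ ticks, each preceded by at least $2^N$ cells without a tick. By (R4), the first $2^N$ marks of the work trace $\pi_3$ are each immediately preceded by at least $2^N$ unmarked positions. They are also aligned. If $2^N>mN$, then $\mathcal T$ is $N$-elastic by Lemma 2(a).

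(b) Choose $\pi_1$ by Lemma 2(b). As it is full, we can choose $\pi_2$ so that $X_{\pi_1,\pi_2}$ lists the accepting run of $M$. This determines $h$, and $h\ge N$ because $M$ counts before accepting. To obtain $\pi_3$, apply elasticity to the cells that carry a tick, followed by infinitely many intervals after $g_{h+1}$. Then (R1)–(R4) hold for every table trace.

It remains to verify Definition 3. Item 1 follows from (a) and (b), since $\mathcal T_z$ is well-formed and elastic. For item 2, we use the first applicable case below. Each case is recognized in $\mathrm{FL}^{\mathrm{NL}}$, by Lemmas 1 and 2 or by reachability in $\mathcal T$ or $\mathcal T\times\mathcal T$.

1. The system is not closed, or two table traces have different $A$-tracks. Then $\varphi_K$ holds by its first line.
2. There is no table trace. Then $\varphi_K$ holds by its second line.
3. No table trace is proper. Then the first line fails, and (R1) fails for every table trace. So $\varphi_K$ does not hold.

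In the remaining cases, the system is well-formed with a word $z={\triangleright}w$ of length $N\le m$, which Lemma 1 computes.

4. We have $2^N\le mN$, and hence $N\le2\log_2m$. The body $\mathit{run}$ is recognized by a fixed DFA with an accepting sink, and it reads only the content of $\pi$. We guess three paths step by step, the first for a work trace. Along them we simulate one copy of the DFA for each of the $N$ orbit elements, until all copies accept. This requires three locations, a counter modulo $N$, and $O(N)$ further bits. So $\varphi_K$ is evaluated in NL.
5. The system is not $N$-elastic. Since now $2^N>mN$, the formula fails by (a).
6. Otherwise we output $w$. By (a) and (b), $\mathcal T\models\varphi_K$ if and only if $w\in K$. ∎

## C Proofs for Section 6

**Proof of Lemma 5.** The formula $\mathit{All}_0[\psi]$ states that, for every $(A,B)\in\mathit{Orb}(z)$, the condition $\psi(a,b)$ holds for all consecutive occurrences $a<b$ of $\triangleright$ in $B$.

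For the induction step, read the two lowest bits of a sequence $Y\in\Lambda^\omega$ as a set $R\subseteq\mathbb N$ and a bit sequence $C$. The *blocks* of $Y$ are the intervals from one element of $R$ to just before the next. Let $\rho(a,b)$ be the conjunction of the following first-order conditions:

- $R\ne\emptyset$.
- If $a\in R$, then $b$ is the next element of $R$.
- If $a=\min R$, then $C$ is zero on $[a,b)$.
- If $a\ge\min R$, and $e$ is the greatest element of $R$ with $e\le a$, then $C(b)\ne C(a)$ holds exactly if $C$ is one throughout $[e,a)$.

By induction, $\mathit{All}_j[\rho]$ holds exactly if, from $\min R$ on, $Y$ consists of blocks of length $N_j$ that count from zero modulo $2^{N_j}$. The all-zero blocks then start at the positions $\min R+tN_{j+1}$, for $t\ge0$. Every value of $\min R$ is possible. We may therefore define $\mathit{All}_{j+1}[\psi]$ as
$$\forall Y.\ \big(\mathit{All}_j[\rho]\to\psi(a,b)\text{ for all starts }a<b\text{ of successive all-zero blocks}\big).$$
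Moving the quantifiers of the premise to the front dualizes them. This gives $j+2$ alternating quantifiers, beginning with $\forall$. The formula $\psi$ may read $A$ from the last quantifier, since all orbit elements have the same $A$-track. ∎

**Proof of Proposition 6.** By Lemma 1, (C1) holds exactly in the well-formed systems. Assume from now on that the system is well-formed with word $z={\triangleright}w$. Then $\mathit{grid}(p)$ says that $p$ is an $N$-aligned work trace with infinitely many marks.

*Conditions (C2) and (C3) together are equivalent to elasticity.* An elastic system satisfies (C2). It satisfies (C3) because we can choose intervals such that two marks of $p$ lie before the first interval and between any two successive intervals.

Conversely, suppose consecutive marks of $p$ are separated by at least $e$ unmarked positions. Then each mark of the trace $p'$ from (C3) is immediately preceded by at least $e+2$ unmarked positions. Starting from (C2) and iterating, we reach the criterion of Lemma 2(a).

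*The premise of (C4) holds exactly for the full, aligned work traces.* Let $\mathit{grid}(p)$ hold. If $p$ is full, the set of sequences $X_{p,q}$ is closed under adding one. Conversely, suppose this non-empty set is closed under adding one. Starting from any of its elements, repeated addition produces all $(c+1)^n$ prefixes of length $n$, for every $n$. By $(\ast)$, $p$ is full.

Now let $p$ be full and aligned. The sequences $X_{p,q}$ range over all of $\Lambda^\omega$, and the sampled contents of table traces range over exactly $\mathit{Orb}(z)$. So $\Theta(p)$ is equivalent to (1), and hence to $w\in K$. In an elastic system, such a work trace $p$ exists by Lemma 2(b), so (C4) holds if and only if $w\in K$. This proves the stated equivalence.

Finally, $\mathcal T_z$ is well-formed and elastic. By Lemmas 1 and 2, both properties can be tested in $\mathrm{FL}^{\mathrm{NL}}$, and $w$ can be extracted with $|w|<m$. Hence $\varphi_K$ represents $K$. ∎

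## D Proofs for Section 8

**Proof of Theorem 10.** Let $K\subseteq\{0,1\}^+$ be complete for $\mathrm{NSPACE}(\log^jn)$ under logspace reductions, for example a bounded-space acceptance problem. We simulate its machine by a non-deterministic one-tape machine $M$ on $N$ positions, which rejects inputs containing $\#$. It keeps the work tape on extra tracks at the left end and uses a marker for the input head. Given $z$, each reachable configuration of $M$ can be stored in $O(\log^jN)$ bits.

Let $X$ now denote the $\Lambda$-track of $\pi_1$. Call $\pi_1$ a *candidate* if:

- it is a work trace;
- its $A$-track has a second $\triangleright$, at a position $N$; and
- $X$ has a first accepting letter, at a position $h\ge N$.

The *header* of a candidate is $A[0,N]$.

The body $\mathit{run}'(\pi_1,\pi)$ states that $\pi_1$ is a candidate and that the following holds. If $\pi$ is a table trace whose $A$-track begins with the header, then $\mathit{step}(a,b)$ holds for all consecutive occurrences $a<b\le h$ of $\triangleright$ on the $B$-track of $\pi$. This is a reachability body. Define
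$$\varphi:=\exists\pi_1.\forall\pi.\ \big(\mathsf{tab}(\pi_1)\land\neg\mathit{pred}(\pi_1,\pi)\big)\lor\mathit{run}'(\pi_1,\pi).$$

For hardness, modify $\mathcal T_z$ so that its work traces have $A$-track $z^\omega$ and an arbitrary $\Lambda$-track. This system is computable in logarithmic space, and it satisfies $\varphi$ if and only if $M$ accepts $z$.

For membership, apply Lemma 1. If the system is not closed, then $\varphi$ holds. Otherwise, let $Z$ be the list of its table words. Any table trace that agrees with the header of a candidate is proper. Hence $\varphi$ holds if and only if some candidate satisfies one of the following:

1. Its header differs from $z{\triangleright}$ for all $z\in Z$.
2. Its header is $z{\triangleright}$ for some $z\in Z$, and $X[0,h]$ is a prefix of the listing of a run of $M$ on $z$.

The first case is reachability in the product of the system, a fixed automaton for candidates, and the trie of the words $z{\triangleright}$. For the second case, we guess an index into $Z$ and simulate $M$ on that word. We generate the listing letter by letter while following a matching path of the system. Since $|z|\le m$, this takes space $O(\log^jn)$ on an input of size $n$. The bits of $Z$ are recomputed when needed, using $\mathrm{NL}=\mathrm{coNL}$ [13]. ∎
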